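\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\done}{\hfill$\blacksquare$}
\begin{document}

\title{Which Observations Do the Empirical Fourier Coefficients Retain? Sharp Thresholds for Local Features of Circular Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that $n$ independent observations on the circle have a bounded density $f$, and that only their first $m$ empirical Fourier coefficients are kept, where $2m/n\to t$. For exact coefficients and $0<t<1$, a least squares procedure without tuning parameters recovers every observation $X$ to within $\exp\{-n(V_t(X)-o(1))\}$, with probability tending to one. Here $V_t\ge0$ is the potential of a constrained energy problem. No procedure has a better exponent for any observation. On an arc where the constraint is not saturated, a positive fraction of the observations cannot even be located to within $o(1/n)$. For piecewise continuous $f$ we then find two sharp thresholds for recovering the data at scale $1/n$ around a point $\tau$. For exact coefficients the threshold is the value of $t$ at which $V_t(\tau)$ becomes positive. Under independent uniform noise that is $o(1/n)$ but not exponentially small, it is $\min\{f(\tau-),f(\tau+)\}$, the uniform density being $1$. At a jump between two positive levels, these are the thresholds for asymptotic sufficiency for the location of the jump.
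\end{abstract}

\section{Introduction}
Let $S^1$ be the unit circle with its normalized Haar measure $\lambda$. We identify $x\in\mathbb R/\mathbb Z$ with $e^{2\pi ix}$. Let $X_1,\ldots,X_n$ be i.i.d.\ with a bounded density $f$ with respect to $\lambda$, and put $Z_j=e^{2\pi iX_j}$. The empirical Fourier coefficients are
\begin{equation}
\hat u_k=\frac1n\sum_{j=1}^nZ_j^k .
\end{equation}

Basu and Sengupta \cite{BS} observe that $\hat u_1,\ldots,\hat u_n$ determine the sample, and they estimate the smooth part of $f$ from the first $n/2$ coefficients. For the support, the discontinuities and the edges they return to the raw data. Their Appendix asks whether these local features can also be treated in the Fourier domain.

Behind this lies a question about information: which parts of the sample are still present in $\hat u_1,\ldots,\hat u_m$? We study it in the regime
\begin{equation}\label{regime}
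n\to\infty,\qquad 2m/n\to t>0,
\end{equation}
in which $t$ real numbers are kept per observation. Three lines of earlier work bear on the question.

\subsection{Prony's Method and Super-resolution}
Prony's method recovers a measure with $n$ atoms from a number of Fourier coefficients comparable to $n$; see \cite{DKP} for precise counts. Stability under sparsity or separation conditions is studied in \cite{Donoho,DN,LL}. These results concern recovery of the whole measure. For $t<1$ there are fewer equations than observations, so whole recovery is impossible. An i.i.d.\ sample also fails the usual separation conditions.

\subsection{Krylov Methods and Constrained Energy}
The closest work is on partial recovery of a spectrum. Kuijlaars \cite{Kuij} described which eigenvalues are found by the Lanczos method, using the constrained energy problem of Rakhmanov \cite{Rakh} and Dragnev and Saff \cite{DS}. Helsen, Kuijlaars and Van Barel \cite{HKV} treated the unit circle. These papers analyse particular algorithms, which regard the weights of the atoms as unknown. With $m$ coefficients on the circle, the energy problem that governs them has mass $m/n\approx t/2$.

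\subsection{Estimation of Discontinuities}
From the raw data a jump of a density can be located at rate $1/n$. The likelihood depends asymptotically only on the few observations within $O(1/n)$ of the jump \cite{IH}. Jumps can also be reconstructed from the Fourier coefficients of the function itself \cite{Bat}, but that theory does not say whether empirical coefficients retain those few observations.

\subsection{Focus on the Information in the Coefficients}
Let $g_t$ minimize the logarithmic energy among functions with $0\le g\le f$ and $\int g\,d\lambda=t$. Let $V_t\ge0$ be the amount by which its potential falls below its maximum. We prove the following.
\begin{itemize}
\item For bounded $f$, exact coefficients and $0<t<1$, the best possible error for the observation $Z_j$ is $\exp\{-nV_t(Z_j)+o(n)\}$, for all $j$ simultaneously with probability tending to one. It is attained by one linear least squares fit, which does not use $f$, followed by root finding (Theorems~\ref{upper} and~\ref{lower}). The governing mass is $t$, twice that of the Krylov methods.
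\item Under the same assumptions, a procedure working at accuracy $o(1/n)$ misses at least $n\int_I(f-g_t)\,d\lambda-o(n)$ observations in each arc $I$ (Theorem~\ref{barrier}).
\item For piecewise continuous $f$, recovery of the data at scale $1/n$ near a point $\tau$ has a sharp threshold (Theorem~\ref{local}). For exact coefficients it is the time $t^*(\tau)$ at which $V_t(\tau)$ becomes positive. For coefficients with uniform noise that is $o(1/n)$ but not exponentially small, it is $\min\{f(\tau-),f(\tau+)\}$.
\end{itemize}

\subsubsection{Remarks:}
The factor two over the Krylov methods needs the randomness of the sample as well as the equal weights. Section~3.1 gives deterministic configurations for which it fails. The lower bounds hold under the sampling law itself, even for procedures that know $f$.

Section~2 collects the potential theory. Section~3 treats recovery of the observations and Section~4 treats local features. Explicit thresholds are computed in Section~5. Sections~6 and~7 contain the discussion and the conclusion.

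\section{A Constrained Energy Problem on the Circle}
Integrals without a specified measure are with respect to $\lambda$, and distances are Euclidean. The letters $C,c$ denote positive constants whose values may change. For standard potential theory see \cite{Rans}.

\subsection{The Minimization Problem}
For a bounded real function $\sigma$ on $S^1$ put
\[
U^\sigma(z)=\int\log\frac1{|z-w|}\,\sigma(w)\,d\lambda(w),\qquad
\mathcal E(\sigma)=\int U^\sigma\sigma=\sum_{k\ge1}\frac{|\hat\sigma(k)|^2}{k}.
\]
The function $U^\sigma$ is harmonic off the support of $\sigma$ and has modulus of continuity $O(\delta\log(1/\delta))$. Also $U^1=0$ on $S^1$.

Let $\mathcal W$ be the class of functions $W=\mathrm{const}+U^\sigma$ with $\int\sigma=0$, and write $\Lambda W=\sigma$. Such a $W$ is continuous on the Riemann sphere and harmonic off $S^1$. It is superharmonic across any open arc on which $\Lambda W\ge0$.

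In this subsection $f$ may be any bounded non-negative function, and $0<t<\int f$. By weak compactness and strict convexity, $\mathcal E$ has a unique minimizer $g_t=g_t^f$ in the class $\{0\le g\le f,\ \int g=t\}$. Define
\begin{equation}
F_t=\max_{S^1}U^{g_t},\qquad V_t=V_t^f=F_t+U^{t-g_t}\in\mathcal W .
\end{equation}
Thus $V_t=F_t-U^{g_t}$ on $S^1$, $V_t\ge0$ everywhere, and $\Lambda V_t=t-g_t$. Part (a) below is the usual variational characterization \cite{Rakh,DS}.

\begin{lemma}\label{EL}
(a) We have $g_t=f$ a.e.\ on $\{V_t>0\}$. Conversely, an admissible $g$ that equals $f$ a.e.\ on $\{U^g<\max_{S^1}U^g\}$ is $g_t$.

(b) We have $\int_{\{V_t>0\}}f<t$.
\end{lemma}
\begin{proof}
Write $g=g_t$. Moving mass from $\{g>0\}$ to $\{g<f\}$ cannot lower the energy. Hence the essential supremum of $U^g$ on the first set is at most its essential infimum on the second. By continuity and the maximum principle, that supremum is $F_t$, and $U^g\le F_t$ on $\mathbb C$. So $V_t=0$ a.e.\ on $\{g<f\}$. For the converse, the hypothesis gives $\int U^g(g'-g)\ge0$ for all admissible $g'$, and $\mathcal E$ is convex.

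For $|z|=1$ and $\rho<1$, the quantity $2\rho\,\partial_\rho U^g(\rho z)$ is the Poisson integral of $g-t$. At a Lebesgue point with $g(z)<t$ it is negative for $\rho$ near $1$, so $U^g(z)<F_t$. Therefore $g\ge t$ a.e.\ on $\{V_t=0\}$. This set has positive measure, since it essentially contains $\{g<f\}$. Part (b) follows. \done
\end{proof}

\begin{lemma}\label{comp}
Let $W\in\mathcal W$ be non-negative.

(a) If $\Lambda W\ge t-f$ a.e., then $W\ge V_t$.

(b) If $\Lambda W\ge\delta>0$ a.e.\ on an open arc $I$, then $W>0$ on the closure of $I$.
\end{lemma}
\begin{proof}
(a) Suppose that $V_t-W$ has a positive maximum on the sphere. Near a maximum point $V_t>0$, so $V_t-W$ is subharmonic there by Lemma~\ref{EL}. The set of maximum points is then open and closed, so $V_t-W$ is a positive constant. This is impossible at a zero of $V_t$.

(b) The function $W$ is non-constant and superharmonic off $S^1\setminus I$, hence positive there. Let $\tau$ be an endpoint of $I$. Slit a small disc about $\tau$ along $S^1$, on the side opposite to $I$. A M\"obius map and a square root carry the slit disc to a half disc. Hopf's lemma then gives $W(z)\ge c|z-\tau|^{1/2}$ for $z\in I$ near $\tau$. If $W(\tau)=0$, this contradicts the modulus of continuity of $W$. \done
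\end{proof}

By part (a), $V_t$ is non-decreasing in $t$. For a probability density $f$ define
\begin{equation}\label{tstar}
t^*(\tau)=\inf\{t\in(0,1):V_t(\tau)>0\},\qquad \inf\emptyset=1 .
\end{equation}

\subsection{Potentials of Samples}
Call a sequence of non-empty finite sets $Y_n\subset S^1$ \emph{regular} if, for large $n$, the points of $Y_n$ are at least $n^{-4}$ apart and every arc $J$ contains at most $C(n\lambda(J)+\log n)$ of them. By Chernoff's bound and the Borel--Cantelli lemma, the initial segments of an i.i.d.\ sequence with bounded density are almost surely regular. So are their subsets.

\begin{lemma}\label{pot}
Let $Y_n$ be regular, and let $n^{-1}\sum_{y\in Y_n}\delta_y\to\sigma\lambda$ weakly. Then, uniformly in $|z|\le2$ and $y\in Y_n$,
\[
\prod_{w\in Y_n}|z-w|=\dist(z,Y_n)\,e^{-nU^\sigma(z)+o(n)},\qquad
\prod_{w\in Y_n\setminus\{y\}}|y-w|=e^{-nU^\sigma(y)+o(n)} .
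\]
\end{lemma}
\begin{proof}
Replace $\log|z-w|$ by $\log\max(|z-w|,\delta)$. The normalized sums then converge uniformly in $z$, by equicontinuity. This truncation changes $U^\sigma$ by $O(\delta)$. Apart from the term of the point nearest to $z$, it changes the sum by at most
\[
\int_{n^{-4}/2}^{\delta}C(nr+\log n)\,\frac{dr}r\le C(n\delta+\log^2n).
\]
Letting $\delta\to0$ gives the first formula. The second follows on letting $z\to y$. \done
\end{proof}

\section{Recovery of the Data from the Empirical Moments}
Throughout this section $f$ is a bounded probability density, (\ref{regime}) holds with $0<t<1$, and the coefficients are exact. We write $g,F,V$ for $g_t,F_t,V_t$.

A \emph{list} is a set $\mathcal L$ of at most $2n$ points of $S^1$, computed measurably from $\hat u_1,\ldots,\hat u_m$. It may depend on $f$ and on independent randomization. Its error for the $j$th observation is
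\[
e_j(\mathcal L)=\min\{1,\dist(Z_j,\mathcal L)\}.
\]

\subsection{The Reconstruction Procedure}
We identify the sample with the polynomial
\begin{equation}\label{p}
p(z)=\prod_{j=1}^n(1-\bar Z_jz)=\sum_{k=0}^na_kz^k
=\exp\Big(-n\sum_{k\ge1}\overline{\hat u_k}\,\frac{z^k}k\Big),
\end{equation}
where the last equality holds for $|z|<1$. Knowing $\hat u_1,\ldots,\hat u_m$ is equivalent to knowing $a_1,\ldots,a_m$. Since the zeros lie on $S^1$, we have $|a_n|=1$ and $a_{n-k}=a_n\bar a_k$.

\begin{description}
\item[Step 1:] Compute $a_0,\ldots,a_m$ from (\ref{p}), and put $\hat U(z)=\re\sum_{k=1}^m\overline{\hat u_k}z^k/k$.
\item[Step 2:] Let $\hat q$ minimize $\int|q|^2e^{2n\hat U}$ over the polynomials
\[
q(z)=\sum_{k=0}^ma_kz^k+\sum_{m<k<n-m}b_kz^k+\omega\sum_{k=0}^m\bar a_kz^{n-k},\qquad b_k,\omega\in\mathbb C .
\]
\item[Step 3:] Output $\hat{\mathcal L}=\{z/|z|:\hat q(z)=0,\ ||z|-1|<1/n\}$.
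\end{description}

\begin{theorem}\label{upper}
For every $\epsilon>0$, with probability tending to one,
\[
e_j(\hat{\mathcal L})\le e^{-n(V_t(Z_j)-\epsilon)}\qquad\text{for all }j .
\]
On the same event, the points $\zeta\in\hat{\mathcal L}$ with $V_t(\zeta)\ge\epsilon$ lie within $e^{-n\epsilon/2}$ of distinct observations.
\end{theorem}
\begin{proof}
All estimates below hold with probability tending to one, uniformly in $j$ and $z$.

\emph{1. The size of $\hat q$.} On $S^1$ we have $U^f(z)=\re\sum_{k\ge1}\bar u_kz^k/k$, where $u_k=\mathbb EZ_1^k$. Since $\mathbb E|\hat u_k-u_k|\le n^{-1/2}$ and $\sum|u_k|^2<\infty$, it follows that $\sup_{S^1}|\hat U-U^f|\to0$ in probability. The polynomial $p$ competes in Step~2. So Lemma~\ref{pot} gives $\int\Phi\le e^{o(n)}$ for $\Phi=|\hat q|^2e^{2nU^f}$.

The function $\Phi$ is continuous on the sphere and subharmonic on both sides of $S^1$, including at infinity. Poisson's inequality gives $\Phi(z)\le e^{o(n)}/||z|-1|$ for $|z|\le2$. Averaging $\log|\hat q|$ over the circle $|z-Z_j|=1/n$ now yields $|\hat q(Z_j)|\le e^{-nU^f(Z_j)+o(n)}$. By Lemma~\ref{pot},
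\begin{equation}\label{res}
R(z):=\frac{\hat q(z)}{p(z)}-1=\sum_{j=1}^nd_j\frac z{Z_j-z},\qquad
|d_j|=\Big|\frac{\hat q(Z_j)}{p'(Z_j)}\Big|\le e^{o(n)} .
\end{equation}

\emph{2. Linear relations between the residues.} We have $R=O(z^{m+1})$ at $0$ and $R=\mathrm{const}+O(z^{-m-1})$ at infinity. Expanding (\ref{res}) at these two points gives $\sum_jd_jZ_j^k=0$ for $1\le|k|\le m$. Put $\eta=\sum_jd_j$. For every $T(z)=\sum_{|k|\le m}c_kz^k$ we obtain
\begin{equation}\label{quad}
\sum_jd_jT(Z_j)=\eta\int T .
\end{equation}
Apply this to the Laurent polynomial $w\mapsto z(T(z)-T(w))/(w-z)$. Its constant term is $-T_+(z)$, where $T_+(z)=\sum_{k\ge1}c_kz^k$. Hence
\begin{equation}\label{ident}
T(z)R(z)=\sum_jd_jT(Z_j)\frac z{Z_j-z}-\eta\,T_+(z).
\end{equation}

\emph{3. A test polynomial.} As in \cite{Rakh,Kuij}, we use a polynomial that vanishes at all the points in $\{V>0\}$. For the proof only, label the observations independently. A point in $\{V>0\}$ gets label~1. Any other point gets label~2 with probability $g/f$, and label~3 otherwise. Order the indices by label, breaking ties by index, and let $S$ consist of the first $2m$.

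By Lemma~\ref{EL}, $S$ contains all indices with label~1. It differs in $o(n)$ elements from the set of indices with label 1 or 2. Hence $n^{-1}\sum_{j\in S}\delta_{Z_j}\to g\lambda$. Take $T(z)=z^{-m}\prod_{j\in S}(z-Z_j)$. For $||z|-1|\le1/n$, Lemma~\ref{pot} gives
\begin{equation}\label{T}
|T(z)|=\dist(z,\{Z_j\}_{j\in S})\,e^{n(V(z)-F)+o(n)} .
\end{equation}
In particular $|T(Z_j)|\le e^{-nF+o(n)}$ for every $j$. With $\bar V=\max V$, we also have $|T_+(z)|\le e^{n(\bar V-F)+o(n)}$ on the same annulus.

\emph{4. The mean of $T$ does not cancel.} We claim that
\begin{equation}\label{phase}
\Big|\int T\Big|\ge e^{n(\bar V-F)-o(n)} .
\end{equation}
For $j\in S$ let $T_j=T/(z-Z_j)$, so that $\int T=\int zT_j-Z_j\int T_j$. Given the labels and the other observations, $T_j$ is fixed and $Z_j$ has a density bounded by a constant. So the event $|\int T|<n^{-2}|\int T_j|$ has probability $O(n^{-2})$. By a union bound we may assume that
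\begin{equation}\label{anti}
\Big|\int T_j\Big|\le n^2\Big|\int T\Big|\qquad\text{for all }j\in S .
\end{equation}

Let $S'$ consist of every other element of $S$ in circular order, and put
\[
G(z)=\prod_{j\in S'}(z-Z_j)(z^{-1}-\bar Z_j).
\]
On $S^1$ this is non-negative. Lemma~\ref{pot} with $\sigma=g/2$ gives
\[
G(z)=\dist(z,\{Z_j\}_{j\in S'})^2\,e^{n(V(z)-F)+o(n)} .
\]
Integrate over the points that are within $n^{-1/2}$ of a maximum point of $V$ and at least $n^{-2}$ from the sample. This gives $\int G\ge e^{n(\bar V-F)-o(n)}$.

On the other hand, the partial fraction expansion of $G/T$ reads
\[
G=\rho_0T+\sum_{j\in S}\rho_jT_j,\qquad |\rho_0|=1,\qquad |\rho_j|=\Big|\frac{G(Z_j)}{T'(Z_j)}\Big|\le e^{o(n)} .
\]
By (\ref{anti}), $\int G\le e^{o(n)}|\int T|$. This proves (\ref{phase}).

\emph{5. The zeros of $\hat q$.} From (\ref{res}), (\ref{quad}) and (\ref{phase}) we get $|\eta|\le e^{-n\bar V+o(n)}$. Let $||z|-1|\le1/n$ and $V(z)\ge\epsilon/2$. Then $z$ is at distance at least $c$ from each $Z_j$ with $j\notin S$. The right side of (\ref{ident}) is therefore at most $e^{-nF+o(n)}$ in modulus, and (\ref{T}) gives
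\begin{equation}\label{R}
|R(z)|\le\frac{e^{-nV(z)+o(n)}}{\min_j|z-Z_j|}.
\end{equation}

If $V(Z_j)\ge\epsilon$, then $|R|<1$ on the circle of radius $e^{-n(V(Z_j)-\epsilon/2)}$ about $Z_j$. By Rouch\'e's theorem $\hat q$ has a zero inside it. Projection to $S^1$ at most doubles its distance from $Z_j$. If $V(Z_j)<\epsilon$, the asserted bound is trivial.

Finally, consider a zero of $\hat q$ that produces a point $\zeta$ with $V(\zeta)\ge\epsilon$. Either it is an observation, or $R=-1$ there. By (\ref{R}) it lies within $e^{-n\epsilon+o(n)}$ of an observation. The disc of radius $e^{-n\epsilon/2}$ about that observation contains only one zero of $\hat q$, again by Rouch\'e's theorem. \done
\end{proof}

\subsubsection{Remark:}
The use of randomness in (\ref{anti}) is essential. For $0<\rho<1$ and $|\beta|=1$, the equation
\[
z^{m+1}\Big(\frac{z-\rho}{1-\rho z}\Big)^{n-m-1}=\beta
\]
has $n$ solutions on $S^1$. Their polynomial (\ref{p}) is $(1-\rho z)^{n-m-1}+O(z^{m+1})$, so their first $m$ coefficients do not depend on $\beta$. As $\beta$ goes once around the circle, every solution moves to the position of its neighbour. Yet the limiting density is $t/2$ plus $1-t/2$ times a Poisson kernel. For $\rho$ near $1$ it falls below $t$ on an arc, and $V_t>0$ there by Lemma~\ref{comp}(b).

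\subsection{Samples with the Same Moments}
For the lower bounds we reveal $a_n$ in addition to $a_1,\ldots,a_m$. Let
\[
\mathcal R=\Big\{r(z)=\sum_{m<k<n-m}r_kz^k:\ r_{n-k}=a_n\bar r_k\Big\},
\]
a real vector space of dimension $N=n-2m-1$. The \emph{fibre} of $p$ is the set of polynomials in $p+\mathcal R$ with $n$ simple zeros on $S^1$. A non-randomized list is constant on each fibre. The Jacobian in the next lemma is known; see \cite{FMS}.

\begin{lemma}\label{jac}
Under sampling from a density $\tilde f$, the conditional law on a fibre has Lebesgue density proportional to $|\disc p|^{-1/2}\prod_j\tilde f(Z_j)$, where $\disc$ denotes the discriminant.
\end{lemma}
\begin{proof}
The $a_k$ are, up to sign, the elementary symmetric functions of the $\bar Z_j$. So
\[
da_1\wedge\cdots\wedge da_n=\pm\prod_{i<j}(\bar Z_i-\bar Z_j)\;d\bar Z_1\wedge\cdots\wedge d\bar Z_n .
\]
Restrict this identity to $(S^1)^n$. Locally write $a_n=e^{i\gamma}$ and $a_k=e^{i\gamma/2}c_k$, so that $c_{n-k}=\bar c_k$. The left side has the same modulus as $dc_1\wedge\cdots\wedge dc_{n-1}\wedge d\gamma$, which is a constant multiple of Lebesgue measure in the real coordinates. The product on the right has modulus $|\disc p|^{1/2}$. Now condition on $\gamma,c_1,\ldots,c_m$. \done
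\end{proof}

Put $\ell_j=\min\{1/n,\min_{i\ne j}|Z_i-Z_j|\}$, and let $D_j$ be the disc of radius $\ell_j/4$ about $Z_j$. For $r\in\mathcal R$ define the norm $\|r\|_p$ and the numbers $d_j(r)$ by
\[
\|r\|_p=\max_j\max_{\partial D_j}|r/p|,\qquad \frac{r(z)}{p(z)}=\sum_jd_j(r)\frac z{Z_j-z}.
\]

\begin{lemma}\label{geom}
Let $q=p+r$ with $r\in\mathcal R$ and $a=\|r\|_p\le1/24$.

(a) The polynomial $q$ lies in the fibre and has exactly one zero $Z_j'$ in each $D_j$. Moreover $|Z_j'-Z_j|\le a\ell_j/4$ and $|d_j(r)|\le2|Z_j'-Z_j|$.

(b) We have $(1-a)^n\le|\disc q/\disc p|^{1/2}\le(1+a)^n$.

(c) We have $\frac13\|\cdot\|_p\le\|\cdot\|_q\le3\|\cdot\|_p$.
\end{lemma}
\begin{proof}
Assume at first only that $a\le1/8$. For complex $s$ with $|s|<1/a$, Rouch\'e's theorem gives exactly one zero of $p+sr$ in each $D_j$. So $\disc(p+sr)$, a polynomial in $s$ of degree at most $2n$, has no zero in $|s|<1/a$. Factoring it gives (b).

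The function $\varphi=(z-Z_j)r/p$ is holomorphic in $D_j$ and bounded there by $a\ell_j/4$. It satisfies $\varphi(Z_j')=-(Z_j'-Z_j)$ and $|\varphi(Z_j)|=|d_j(r)|$. Schwarz's lemma gives $|\varphi(Z_j')-\varphi(Z_j)|\le2a|Z_j'-Z_j|$. The two inequalities in (a) follow. The reflection $1/\overline{Z_j'}$ is also a zero of $q$ in $D_j$, so $Z_j'\in S^1$.

The zeros move by at most $\ell_j/32$, so $\ell_j(q)\ge15\ell_j/16$. Every point $z$ on the circles defining $\|\cdot\|_q$ therefore satisfies $|z-Z_i|\ge\ell_i/8$ for all $i$. For $v\in\mathcal R$, the maximum principle gives $|v/p|\le\|v\|_p$ outside the discs, and $|v/p|\le\|v\|_p\ell_i/(4|z-Z_i|)$ in $D_i$. On those circles we thus have $|v/p|\le2\|v\|_p$ and $|q/p|\ge3/4$. Hence $\|v\|_q\le3\|v\|_p$. If $a\le1/24$, then $\|p-q\|_q\le1/8$, and we may exchange $p$ and $q$. \done
\end{proof}

\subsection{Lower Bounds}
The estimates in this subsection are uniform over lists. By conditioning we may therefore assume that the list is not randomized.

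\begin{theorem}\label{lower}
For every $\epsilon>0$ and every sequence of lists $\mathcal L$, with probability tending to one,
\[
e_j(\mathcal L)\ge e^{-n(V_t(Z_j)+\epsilon)}\qquad\text{for all }j .
\]
\end{theorem}
\begin{proof}
Let $w_1,\ldots,w_{N-1}$ divide $S^1$ into arcs of equal mass under $(f-g)\lambda$. They are at least $c/n$ apart, so they form a regular sequence. Put
\[
r(z)=\beta\,e^{-nF-n\epsilon/3}\,z^{m+1}\prod_{i=1}^{N-1}(z-w_i),
\]
where the unimodular constant $\beta$, a function of $a_n$, is chosen so that $r\in\mathcal R$. Choose a continuous positive density $\tilde f$ with $\int f\log(f/\tilde f)<\epsilon/10$. A smoothing of $f$ mixed with a little of the uniform density will do.

With probability tending to one, the observations are at least $n^{-4}$ from each other and from the $w_i$. By Lemma~\ref{pot} and the law of large numbers, there is a set $\Omega_n$ of samples, of probability tending to one, on which in addition
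\[
\|r\|_p\le e^{-n\epsilon/4},\qquad |d_j(r)|\ge e^{-n(V(Z_j)+\epsilon/2)}\ \text{ for all }j,\qquad \prod_j\frac{f(Z_j)}{\tilde f(Z_j)}\le e^{n\epsilon/10}.
\]

Let $\zeta_k$ be the $k$th point of the list. Let $A_k$ be the set of $p\in\Omega_n$ with a zero within $e^{-n(V(\zeta_k)+0.9\epsilon)}$ of $\zeta_k$. Since $V$ is uniformly continuous, it suffices to show that $\mathbb P(\bigcup_kA_k)\to0$.

Suppose that $p$ and $p+sr$ both lie in $A_k$, with $s\in[-1,1]$. Their zeros near $\zeta_k$ are exponentially close, so they form a pair $Z_j,Z_j'$ as in Lemma~\ref{geom}(a). That lemma gives $|s\,d_j(r)|\le4e^{-n(V(\zeta_k)+0.9\epsilon)}$. Hence $|s|<\xi:=e^{-0.3n\epsilon}$ for large $n$.

On each fibre the translates $A_k+l\xi r$, for integers $0\le l\le1/\xi$, are therefore disjoint. By Lemmas~\ref{jac} and~\ref{geom} and the uniform continuity of $\log\tilde f$, these translations change the conditional density under $\tilde f$ by a factor $e^{o(n)}$. So $A_k$ has probability at most $\xi e^{o(n)}$ under $\tilde f$, and at most $e^{-0.2n\epsilon+o(n)}$ under $f$. Summing over $k\le2n$ completes the proof. \done
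\end{proof}

Where $V_t=0$, Theorem~\ref{lower} excludes only exponential accuracy. The next theorem works at the scale of the spacings.

\begin{theorem}\label{barrier}
For every arc $I$ and every $\epsilon>0$ there is $h=h(f,t,I,\epsilon)>0$ with the following property. For all large $n$ and every list $\mathcal L$, with probability at least $1-2\epsilon$,
\[
\#\{j:Z_j\in I,\ \dist(Z_j,\mathcal L)>h/n\}\ge n\Big(\int_I(f-g_t)-2\epsilon\Big).
\]
\end{theorem}
\begin{proof}
\emph{1. Coordinates on the fibre.} For $r\in\mathcal R$ the function $r/p$ is real on $S^1$, so each $d_j(r)$ is purely imaginary. Thus $y_j(r)=d_j(r)/(i\ell_j)$ is a real linear functional. For an index set $H$ of size $N$, Vandermonde's formula shows that the determinant of $(y_j)_{j\in H}$ has modulus proportional to
\[
M_H=\prod_{i<j,\ i,j\in H}|Z_i-Z_j|\ \Big/\ \prod_{j\in H}\ell_j|p'(Z_j)| ,
\]
with a factor that does not depend on $H$. Choose $H$ to maximize $M_H$. We claim that almost surely
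\begin{equation}\label{fek}
n^{-1}\sum_{j\in H}\delta_{Z_j}\to(f-g)\lambda .
\end{equation}

Consider any index sets of size $N$ whose normalized counting measures converge along a subsequence. The limit is $\sigma\lambda$ with $0\le\sigma\le f$ and $\int\sigma=1-t$. By Lemma~\ref{pot}, the corresponding values of $n^{-2}\log M$ tend to
\[
-\tfrac12\mathcal E(\sigma)+\int U^f\sigma=\tfrac12\big(\mathcal E(f)-\mathcal E(f-\sigma)\big).
\]
The complement of the set $S$ in the proof of Theorem~\ref{upper}, less one index, has limit $\sigma=f-g$. So every limit for the maximizing sets satisfies $\mathcal E(f-\sigma)\le\mathcal E(g)$. Uniqueness of $g$ proves (\ref{fek}).

We have $\mathbb P(\ell_j<\delta/n)\le C\delta$ and $\mathbb E\min\{1,(n|Z_1-Z_2|)^{-2}\}\le C/n$. By (\ref{fek}) and Markov's inequality, there are $\delta,C>0$ and a set $\Omega_n$ of samples, of probability at least $1-\epsilon$ for large $n$, on which
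\begin{gather*}
\#\{j\in H:Z_j\in I\}\ge n\Big(\int_I(f-g)-\frac\epsilon2\Big),\\
\#\{j:\ell_j<\delta/n\}\le\frac{\epsilon n}2,\qquad
\sum_{i\ne j}\frac{\ell_i^2}{|Z_i-Z_j|^2}\le Cn .
\end{gather*}
From now on constants may depend on $\epsilon$, but not on $h$.

\emph{2. The volume of the unit ball.} Let $p\in\Omega_n$, and let $B_p$ be the unit ball of $\|\cdot\|_p$. Use $(y_j)_{j\in H}$ as coordinates on $\mathcal R$. Since $|d_j(r)|\le\|r\|_p\ell_j/4$, we have $B_p\subset[-1,1]^N$. We claim that $\vol B_p\ge C^{-n}$.

Put $b_j(r)=\sum_{i\ne j}d_i(r)Z_j/(Z_i-Z_j)$. On $\partial D_j$,
\[
|r/p-b_j|\le C|y_j|+C\max_i|y_i|\sum_{i\ne j}\frac{\ell_i\ell_j}{|Z_i-Z_j|^2}\le C\max_i|y_i| .
\]
The last sum is bounded by comparison with an integral, since the arcs $D_i\cap S^1$ are disjoint. So $B_p$ contains a fixed multiple of the set on which the $3n$ functionals $y_j$, $\re b_j$, $\operatorname{Im}b_j$ lie in $[-1,1]$.

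The matrix of these functionals is $A=\binom{Y}{KY}$, where $Y$ is the $n\times N$ matrix of the $y_j$ and the Frobenius norm of $K$ satisfies $\|K\|_F^2\le Cn$. By the choice of $H$, all maximal minors of $Y$ are at most $1$ in modulus. The Cauchy--Binet formula gives $\det Y^TY\le2^n$, and so
\[
\det A^TA\le e^{\|K\|_F^2}\det Y^TY\le C^n .
\]
Vaaler's theorem \cite{Vaaler} states that an $N$-dimensional linear subspace of $\mathbb R^M$ meets $[-1,1]^M$ in a set of volume at least $2^N$. Hence $\vol\{x:\|Ax\|_\infty\le1\}\ge2^N(\det A^TA)^{-1/2}$, which proves the claim.

\emph{3. The successful samples form a thin set.} Let $h<\delta/8$, and let $\mathcal A$ be the set of samples in $\Omega_n$ for which the asserted inequality fails. For $p\in\mathcal A$, at least $\epsilon n$ indices $j\in H$ satisfy both $\ell_j\ge\delta/n$ and $\dist(Z_j,\mathcal L)\le h/n$.

Fix a fibre. Divide its intersection with $\mathcal A$ into at most $4^n$ classes, according to which list points lie within $h/n$ of the sample. Let $p,q$ belong to one class $\mathcal A'$, with $\|q-p\|_p\le1/24$. For each of the indices just described, $q$ has a zero within $2h/n$ of $Z_j$. This zero is $Z_j'$, so $|y_j(q-p)|\le4h/\delta$ by Lemma~\ref{geom}(a). With part~2 this gives
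\begin{equation}\label{thin}
\vol\big(\mathcal A'\cap(p+\tfrac1{24}B_p)\big)\le C^n(4h/\delta)^{\epsilon n}\vol B_p .
\end{equation}
This inequality does not depend on the choice of linear coordinates.

Choose a maximal family $p_i\in\mathcal A'$ for which the sets $p_i+\frac1{240}B_{p_i}$ are disjoint. By two applications of Lemma~\ref{geom}(c), the sets $p_i+\frac1{24}B_{p_i}$ cover $\mathcal A'$. Under \emph{uniform} sampling, the conditional density varies by at most a factor $C^n$ on each of the latter sets, by Lemmas~\ref{jac} and~\ref{geom}(b). Write $\mathbb P_0$ for this conditional law. Then (\ref{thin}) gives
\[
\mathbb P_0(\mathcal A')\le C^n(4h/\delta)^{\epsilon n}\sum_i\mathbb P_0\big(p_i+\tfrac1{240}B_{p_i}\big)\le C^n(4h/\delta)^{\epsilon n}.
\]
Sum over the classes and integrate over the fibres. Changing from the uniform density to $f$ costs at most a factor $\|f\|_\infty^n$. Thus $\mathbb P(\mathcal A)\le C^n(4h/\delta)^{\epsilon n}$, which tends to zero if $h$ is small. \done
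\end{proof}

\section{Detection of Local Features}
In this section $f$ is piecewise continuous, meaning that it has finitely many discontinuities and finite one-sided limits. Fix $\tau\in\mathbb R/\mathbb Z$, which may be a jump, an edge, an end of the support or an ordinary point. The data near $\tau$ are described by the measure
\[
\Pi_n=\sum_{j=1}^n\sum_{l\in\mathbb Z}\delta_{n(X_j-\tau+l)}\qquad\text{on }\mathbb R .
\]
We say that a sequence of statistics $\mathsf S_n$ \emph{resolves} $\tau$ if, for every bounded interval $J$, there are functions $\psi_n$ with $\mathbb P\{\psi_n(\mathsf S_n)\ne\Pi_n(J)\}\to0$. Put
\[
t^\circ(\tau)=\min\{f(\tau-),f(\tau+)\}.
\]

\begin{theorem}\label{local}
Let $f$ be a piecewise continuous density, and let $2m/n\to t$.

(a) Let $0<t<1$. The exact coefficients $(\hat u_k)_{1\le k\le m}$ resolve $\tau$ if $t>t^*(\tau)$, and do not if $t<t^*(\tau)$.

(b) Let $0<t<\infty$. Put $\tilde u_k=\hat u_k+\sigma_n\xi_k$, where the $\xi_k$ are uniform on the unit disc and independent of each other and of the data. Assume that $n\sigma_n\to0$ and $\log(1/\sigma_n)=o(n)$. Then $(\tilde u_k)_{1\le k\le m}$ resolve $\tau$ if $t>t^\circ(\tau)$, and do not if $t<t^\circ(\tau)$.
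\end{theorem}

The proof occupies the next two subsections.

\subsection{Recovery above the Threshold}
If $t>t^*(\tau)$, then $V_t>0$ near $\tau$. By Theorem~\ref{upper}, the list $\hat{\mathcal L}$ and the sample match one to one there, with errors at most $e^{-cn}$. With probability tending to one, no observation is that close to an endpoint of $\tau+J/n$. Counting list points proves the positive part of (a).

For (b) we use the following case of a theorem of Eremenko and Novikov \cite[Theorem~1]{EN}, which extends results of Sturm, Hurwitz and Logan. Fourier transforms have kernel $e^{-2\pi ix\xi}$.
\begin{quote}
Let a real measurable function of polynomial growth on $\mathbb R$ be non-zero on a set of positive measure. If its Fourier transform vanishes on $(-t/2,t/2)$, then it has at least $(t-o(1))r$ sign changes on $[0,r]$ as $r\to\infty$.
\end{quote}

By reflection assume that $f(\tau+)<t$. Fix an enumeration of a countable dense set of $n$-point configurations. Select the first one whose first $m$ coefficients are within $2\sigma_n$ of the $\tilde u_k$, and let $\Pi_n'$ be its rescaled measure. We estimate $\Pi_n(J)$ by $\Pi_n'(J)$.

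In law, $\Pi_n$ converges vaguely to a Poisson process $\Pi$ with intensities $f(\tau\pm)$ on the two half lines. The variables $\sup_{r\ge1}\Pi_n[-r,r]/r^2$ have bounded expectation, as is seen by summing over dyadic $r$. Passing to subsequences and using Skorokhod's representation, we may assume that almost surely $\Pi_n\to\Pi$ and these variables stay bounded. It then suffices to show that $\Pi_n'\to\Pi$ for any configurations whose first $m$ coefficients are within $3\sigma_n$ of the $\hat u_k$.

Let $\varphi$ be a Schwartz function whose transform has compact support in $(-t/2,t/2)$. Poisson summation gives
\[
\sup_{\mathbb R}|\varphi*(\Pi_n-\Pi_n')|\le Cn\sigma_n\to0 .
\]
Choose such a function $\varphi_0\ge0$ with $\varphi_0\ge1$ on $[-1,1]$. Then
\[
\Pi_n'[y-1,y+1]\le\varphi_0*\Pi_n(y)+o(1)\le C(1+y^2).
\]
So $\Pi_n'$ has subsequential limits. Each limit $\Pi'$ is an integer-valued measure of polynomial growth, and $\varphi*\Pi'=\varphi*\Pi$ for all $\varphi$ as above. Let $D$ be an integer-valued primitive of $\Pi-\Pi'$. On $(-t/2,t/2)$ we have $\xi\hat D=0$. Hence the transform of $D-\kappa$ vanishes there for some real constant $\kappa$.

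We claim that $\kappa$ is an integer. A Poisson process leaves any given bounded interval empty with positive probability, independently of the rest of the process. By the ergodic theorem, there are almost surely points $y_k\to\infty$ with
\[
\Pi[y_k-k,y_k+k]=0,\qquad \Pi[y_k-r,y_k+r]\le Cr^2\quad(r\ge1),
\]
where $C$ does not depend on $k$. Thus the translates $\Pi(y_k+\cdot)$ tend to zero with a uniform polynomial bound. The same holds for $\Pi'$, because $\Pi'[y-1,y+1]\le\varphi_0*\Pi(y)$. Take $\varphi$ as above with integral $1$. By dominated convergence,
\[
\kappa-D(y_k)=\int_{\mathbb R}\varphi(-y)\big(D(y_k+y)-D(y_k)\big)\,dy\to0 .
\]
So $\kappa\in\mathbb Z$.

To pass from a negative to a positive value, $D-\kappa$ must now rise by at least $2$. This uses two points of $\Pi$. The number of its sign changes on $[0,r]$ is therefore at most $\Pi[0,r]+1=(f(\tau+)+o(1))r$. Since $f(\tau+)<t$, the quoted theorem forces $D=\kappa$. Hence $\Pi'=\Pi$, which proves the positive part of (b).

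\subsection{Impossibility below the Threshold}
Theorem~\ref{barrier} concerns a fraction of the points in an arc, whereas we need a statement at the single point $\tau$. We obtain it by rotating a sample of smaller intensity and embedding it in a sample from $f$.

By reflection assume that $f(\tau-)\le f(\tau+)$, and take $f$ right continuous. In each case we construct a bounded function $f_1\ge0$, a number $t_1<\int f_1$, integers $m_1\sim t_1n/2$, and arcs $I\subset\Gamma$, where $\Gamma$ may be all of $S^1$. With $\phi=f_1\mathbf 1_\Gamma$, they will satisfy the following.
\begin{enumerate}
\item[(i)] $\int_I(f_1-g^{f_1}_{t_1})>0$.
\item[(ii)] $\int\phi<1$, and $\phi(\cdot+y-\tau)\le f$ for every $y\in I$.
\item[(iii)] Consider a configuration of $O(n)$ points in $\{f_1>0\}$. Its power sums of orders $0,\ldots,m_1$ determine the power sums of orders $0,\ldots,m$ of its part in $\Gamma$. They do so exactly in case (a), and up to $e^{-cn}$ in case (b).
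\end{enumerate}

\subsubsection{4.2.1 The construction for exact coefficients.}
Let $t<t'<t^*(\tau)$ and $\delta=t'-t$, so that $V_{t'}(\tau)=0$. For small $s>0$ put
\[
f_1(x)=(1-s)\inf_{[x,x+s]}f,\quad I=(\tau-s,\tau),\quad \Gamma=S^1,\quad t_1=t,\quad m_1=m .
\]
Properties (ii) and (iii) are immediate. We prove (i).

The function $e=f-f_1\ge0$ is bounded, and $\int e\to0$ as $s\to0$. In particular $\int f_1>t$ for small $s$. Since $f(\tau-)\le f(\tau+)$, there is a fixed neighbourhood $O$ of $\tau$ on which $e\le\delta/4$ for small $s$. Let $e_1=e\mathbf 1_{S^1\setminus O}$. Then $U^{e_1}\to0$ uniformly on $S^1$, and in $C^2$ near $\tau$. We can therefore choose $a,b\to0$ such that
\[
W(x)=U^{e_1}(x)-U^{e_1}(\tau)-a\sin2\pi(x-\tau)+b\big(1-\cos2\pi(x-\tau)\big)\ge0 .
\]
Here $a$ cancels the derivative at $\tau$, and $b$ dominates the remainder. This function extends to an element of $\mathcal W$ with $W(\tau)=0$ and $\Lambda W=e_1+o(1)\ge e-\delta/2$. Hence
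\[
\Lambda(V_{t'}+W)\ge t'-f+e-\delta/2=t-f_1+\delta/2 .
\]
By Lemma~\ref{comp}(a), the function $W_1=V_{t'}+W-V_t^{f_1}$ is non-negative. It follows that $W_1(\tau)=0$. If (i) failed, then $\Lambda V_t^{f_1}=t-f_1$ on $I$, so $\Lambda W_1\ge\delta/2$ there. This contradicts Lemma~\ref{comp}(b).

\subsubsection{4.2.2 The construction for noisy coefficients.}
Choose $t<t_1<t_2<t^\circ(\tau)$, and a small $s$ with $f\ge t_2$ on $(\tau-2s,\tau+2s)$. Put $I=\Gamma=(\tau-s,\tau+s)$ and $m_1=\lfloor t_1n/2\rfloor$. Let $f_1$ vanish on two short arcs adjoining $I$, one on each side, and equal $t_2$ elsewhere. Then (ii) holds.

As the short arcs shrink, the admissible function $t_1f_1/\int f_1$ has energy tending to zero. So $g_{t_1}^{f_1}\to t_1$ weakly, and the integral in (i) tends to $2s(t_2-t_1)$. Fix the arcs so that (i) holds.

The support of $f_1$ consists of two disjoint closed arcs. By the Bernstein--Walsh theorem \cite{Rans}, a function holomorphic near a compact set with connected complement can be approximated there by polynomials at a geometric rate. So some polynomial $\chi$ of degree at most $m_1-m$ is within $e^{-cn}$ of $1$ on $\bar\Gamma$, and within $e^{-cn}$ of $0$ on the other arc. The sums of $\chi(z)z^k$ over the configuration, for $0\le k\le m$, give (iii).

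\subsubsection{4.2.3 The embedding.}
Take as reference sample a Poisson process with intensity $nf_1$. Given its size $n_1$, it is i.i.d.\ with density $f_1/\alpha$, where $\alpha=\int f_1$. We have $2m_1/n_1\to t_1/\alpha<1$ in probability, and the corresponding minimizer is $g_{t_1}^{f_1}/\alpha$. Apply Theorem~\ref{barrier} conditionally on $n_1$. By (i), there are $h,c>0$ with the following property for large $n$.
\begin{quote}
$(*)$ For every list computed from the power sums of orders $0,\ldots,m_1$, with probability at least $1/2$, at least $cn$ reference points in $I$ are farther than $2\pi h/n$ from the list.
\end{quote}

Suppose that the statistic in question resolves $\tau$, and let $\psi_n$ predict $\Pi_n[0,h)$. Cut $I$ into cells $[y,y+h/n)$, discarding at most two incomplete cells at its ends. Let $K$ be the number of reference points in $\Gamma$, which is known by (iii). We predict the count in the cell at $y$ as follows, giving up if $K>n$.
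\begin{description}
\item[Step 1:] Rotate the $K$ points by $\tau-y$. This multiplies their power sums by known phases.
\item[Step 2:] Add $n-K$ independent points with density proportional to $f-\phi(\cdot+y-\tau)$.
\item[Step 3:] Use (iii) to form the first $m$ coefficients of the combined sample. In case (b), add fresh noise.
\item[Step 4:] Apply $\psi_n$, and subtract the number of added points in $[\tau,\tau+h/n)$.
\end{description}

If $K$ were binomial with parameters $n$ and $\int\phi$, the combined sample would be i.i.d.\ from $f$. In fact $K$ is Poisson with the same mean. Since $0<\int\phi<1$, the local limit theorem shows that this law is contiguous to the binomial one. In case (b), the approximation in (iii) changes the conditional law of the noisy coefficients by at most $Cme^{-cn}/\sigma_n\to0$ in total variation. The prediction is therefore wrong with probability $o(1)$, uniformly over the cells.

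Now list one point from each cell that is predicted to be occupied. There are $O(n)$ cells, so the expected number of wrong predictions is $o(n)$. With probability tending to one the list has at most $2n_1$ points; otherwise discard it. The cell counts have bounded second moments. By the Cauchy--Schwarz inequality, the expected number of reference points in wrongly predicted cells is $o(n)$. This contradicts $(*)$ and completes the proof of Theorem~\ref{local}. \done

\subsection{Sufficiency for the Location of a Discontinuity}
Suppose that $f(\tau-)$ and $f(\tau+)$ are positive and different. For $s\in\mathbb R$, move the jump to $\tau+s/n$ by replacing $f$, between the two positions, with its limit from the other side of $\tau$. Then renormalize. Let $L_n(s)$ be the likelihood ratio of the resulting sample law to the original one. Call $\mathsf S_n$ \emph{asymptotically sufficient for the location of the jump} if, for each $s$, there are functions $\psi_n$ with $L_n(s)-\psi_n(\mathsf S_n)\to0$ in probability under $f$.

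\begin{corollary}
At such a jump, both parts of Theorem~\ref{local} hold with ``resolve $\tau$'' replaced by ``are asymptotically sufficient for the location of the jump''.
\end{corollary}
\begin{proof}
For $s>0$,
\[
\log L_n(s)=s\big(f(\tau+)-f(\tau-)\big)+\Pi_n(0,s)\log\frac{f(\tau-)}{f(\tau+)}+o_{\mathbb P}(1),
\]
and there is a symmetric formula for $s<0$. The counts are tight and integer-valued, and the leading expression is an injective function of the count. Approximating every $L_n(s)$ is thus equivalent to predicting the count of every interval with an endpoint at $0$. Almost surely these counts determine all other interval counts by addition and subtraction. \done
\end{proof}

\section{Examples}
For piecewise continuous $f$ we always have
\[
\operatorname{ess\,inf}f\le t^*(\tau)\le\min\{1,t^\circ(\tau)\}.
\]
Indeed, if $t\le f$ a.e., then $g_t=t$ and $V_t=0$. If $t^\circ(\tau)<t<1$, then Lemma~\ref{comp}(b) applies to $V_t$ on an arc ending at $\tau$. In particular, both thresholds are $0$ at the edge of a gap in the support. At a jump of a two-valued density, both equal the lower value.

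\subsection{Symmetric Unimodal Densities}
The next formula comes from writing $f$ as a superposition of equilibrium densities, a device familiar from \cite{BR,Kuij}.

\begin{proposition}
Let $f$ be a bounded even density that is non-increasing on $[0,1/2]$. For $0\le x<1/2$,
\begin{equation}\label{abel}
t^*(x)=A(x):=\frac2\pi\int_0^{\pi/2}f\Big(\frac1\pi\arccos(\cos\pi x\,\cos\theta)\Big)\,d\theta .
\end{equation}
\end{proposition}
\begin{proof}
The equilibrium probability density of the arc $[-b,b]$ is
\[
\omega_b(x)=\frac{\cos\pi x}{\sqrt{\cos^2\pi x-\cos^2\pi b}},\qquad |x|<b .
\]
Its potential attains its maximum exactly on that arc. Let $f_0$ be the limit of $f$ at $1/2$. We claim that
\[
f=f_0+\int_0^{1/2}\omega_b\,|dA(b)|\qquad\text{a.e.}
\]
By linearity it suffices to check this for the indicator of $[-a,a]$. In that case $A(b)=\frac2\pi\arccos(\cos\pi a/\cos\pi b)$ for $b\le a$, and $A(b)=0$ for $b>a$. With $u=\cos\pi a$ and $v=\cos\pi x$, the claim becomes the elementary identity
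\[
\frac2\pi\int_u^v\frac{uv\,dw}{w\sqrt{(v^2-w^2)(w^2-u^2)}}=1 .
\]
The same decomposition shows that $A$ is continuous and non-increasing, from $1$ to $f_0$.

For $f_0<t<1$ let $b_t=\max\{b:A(b)=t\}$, and put $g=f_0+\int_{b_t}^{1/2}\omega_b\,|dA(b)|$. Then $g$ is admissible and equals $f$ off $[-b_t,b_t]$. Its potential is maximal exactly on $[-b_t,b_t]$. By Lemma~\ref{EL}, $g=g_t$. So $V_t(x)>0$ if and only if $A(x)<t$. For $t\le f_0$ both statements are false, and the result follows. \done
\end{proof}

For the cardioid density $1+\rho\cos2\pi x$ with $0\le\rho\le1$, formula (\ref{abel}) gives $t^*(x)=1-\rho\sin^2\pi x$.

\subsection{A Density with Several Discontinuities}
Let $f$ equal $2$ on $|x|<1/6$, equal $1$ on $1/6<|x|<1/3$, and vanish elsewhere. The ends of the support are resolved for every $t>0$. At the inner jumps,
\[
t^*=\frac2\pi\arccos\frac1{\sqrt3}\approx0.608,\qquad t^\circ=1 .
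\]
The critical number of coefficients for asymptotic sufficiency is thus about $0.304\,n$ when they are exact, and $n/2$ under the noise of Theorem~\ref{local}(b).

\section{Discussions}
\subsection{Regarding Precision}
Theorem~\ref{upper} is a statement in exact arithmetic. Theorem~\ref{local} shows that very high precision is sometimes unavoidable. If $t^*(\tau)<t<\min\{1,t^\circ(\tau)\}$, exact coefficients resolve $\tau$, but uniform noise of size $n^{-a}$ prevents this for every $a>1$. For $t>t^\circ(\tau)$, accuracy $o(1/n)$ is enough. The estimator of Section~4.1 for that case is an exhaustive search, and we do not know whether a fast algorithm reaches the same threshold at that accuracy.

\subsection{Regarding the Scope}
Theorem~\ref{local} leaves open the critical values of $t$. We have not treated the regime $m=o(n)$, or distributions with atoms such as the discrete outliers of \cite{BS}. Failure of asymptotic sufficiency means that the likelihood ratio cannot be reproduced from the coefficients. It does not by itself exclude locating the jump at rate $1/n$.

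\section{Conclusion}
For an i.i.d.\ sample with bounded density and $2m/n\to t<1$, the one-to-one correspondence between data and moments survives locally. It holds up to exponentially small errors on $\{V_t>0\}$, the exponent $V_t$ is optimal, and a least squares fit attains it. For piecewise continuous densities, the data around a local feature can be recovered from the coefficients above a sharp threshold, and cannot be recovered below it. With exact coefficients that threshold depends on the whole density through the energy problem. With the noise of Theorem~\ref{local}(b) it is the lower of the two one-sided limits of the density at the feature.

\end{document}
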